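# EFFICIENT ESTIMATION OF MONOTONE BOUNDARIES FROM NOISY DATA

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $G\subseteq[0,1]^d$, $d\ge2$, be a monotone set containing fixed strips along the lower faces of the cube. It is observed with uniform outliers, or as a noisy image at uniform random points, and the noise law is known. We find the exact asymptotic minimax risk in the Hausdorff metric and an estimator attaining it. The constant is determined by a concave maximization over measures on a sphere. In contrast to the noise-free case, it is strictly larger than the Chernoff bound given by two, or by any fixed number of, local hypotheses.

## 1. Introduction

Suppose that a set with a monotone boundary has to be recovered from a sample containing outliers, or from a noisy image. We ask for the smallest possible Hausdorff error, including the constant.

Let $K=[0,1]^d$, $d\ge2$. Vectors are ordered coordinatewise, $[x,y]$ is the box between $x$ and $y$, and $\mathbf 1=(1,\dots,1)$. A subset of an ordered set is a *lower set* if together with each point it contains all smaller ones. Fix $0<\Delta<1$, put $K_\Delta=\{x\in K:\min_jx_j\le\Delta\}$, and let $\mathscr G$ be the class of closed lower subsets of $K$ containing $K_\Delta$.

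Let $f_0,f_1$ be known strictly positive functions on a measure space $(\mathcal Y,\lambda)$, not almost everywhere equal, with $\int f_1\,d\lambda=1$ and $\int f_0\,d\lambda=\kappa\le1$. We observe independent pairs $(X_i,Y_i)\in K\times\mathcal Y$, $i=1,\dots,n$, with density $f_G/c_G$, where

$$f_G(x,y)=\begin{cases}f_1(y),&x\in G,\\ f_0(y),&x\notin G,\end{cases}\qquad c_G=\operatorname{mes}(G)+\kappa\operatorname{mes}(K\setminus G).\tag{1}$$

If $\mathcal Y$ is a single point, this is the *outlier model*: the density outside $G$ is $\kappa$ times the density inside. If $\kappa=1$, it is the *image model*, which includes Gaussian noise and randomly flipped labels.

Korostelev, Simar and Tsybakov (1995) solved the noise-free problem, $f_0=0$, for the same class up to a reflection of coordinates. There the maximum likelihood estimator is the free disposal hull $\bigcup_i[0,X_i]$ of Deprins, Simar and Tulkens (1984). Its efficiency is $1/2$, and a suitable neighbourhood of it is efficient. The matching lower bound compares two versions of each corner of a staircase.

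One might expect noise merely to multiply the effective sample size by the Chernoff information. This is false for every pair $f_0,f_1$ above. An estimator with error $r$ must come within $r$ of each corner, but it may choose the direction of approach, and each direction is punished by a different alternative. Without noise, these alternatives are plausible simultaneously only when a whole orthant of a ball contains no observations. With noise, a cheaper fluctuation makes all of them plausible.

Section 2 states the exact constant. The lower bound is proved in Section 3, and an efficient estimator is constructed in Section 4. Section 5 shows that no fixed number of local hypotheses gives the constant, and evaluates it for rare outliers and in high dimension. Section 6 finds the efficiency of a likelihood estimator on a grid. Section 7 concerns other norms.

To our knowledge, the exact Hausdorff constant for monotone sets was previously known only without noise. Rates for edges and level sets appear in Korostelev and Tsybakov (1993), Mammen and Tsybakov (1995), Singh, Scott and Nowak (2009) and Han (2021). Frontier estimators resistant to outliers were proposed by Cazals, Florens and Simar (2002). The exact sup-norm constants of Korostelev (1993) and Donoho (1994) come from pairs of local hypotheses.

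The principle behind our lower bound is known. Puhalskii and Spokoiny (1998) developed a general minimax theory of large deviations. Mishra, Nussbaum and Wilde (2024) showed that the error exponent for excluding one of several hypotheses is their multivariate Chernoff information, and we use the same kind of change of measure. Park and Lee (2026) expressed the exponent of any finite decision problem through families of hypotheses with no common correct decision. Our task is to identify the hardest such family among all monotone sets and to attain the resulting bound along the whole boundary.

## 2. Definitions and the main result

Write $|x|$ for the Euclidean norm, $x_+$ for the coordinatewise positive part, $\rho(x,G)$ for the distance from a point to a set, and $d_H$ for the Hausdorff distance. Let $\omega_d$ be the volume of the unit ball. Lower sets have boundaries of measure zero. Replacing $y$ by $x\wedge y$ shows that a closed lower set satisfies

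$$\rho(x,G)=\min_{y\in G}|(x-y)_+|.\tag{2}$$

An estimator is a nonempty random closed set. A *loss function* $w$ is continuous and nondecreasing on $[0,\infty)$, vanishes at zero and grows at most polynomially. Put

$$\psi_n=\Big(\frac{\log n}{n}\Big)^{1/d},\qquad\theta=\frac{d-1}{d},\qquad R(G,\hat G_n)=E_G\,w\big(\psi_n^{-1}d_H(G,\hat G_n)\big).$$

The noise enters through the functions

$$H(s)=\int f_1^{1-s}f_0^s\,d\lambda,\qquad\varphi(s)=1-s+s\kappa-H(s),\qquad0\le s\le1.$$

The function $\varphi$ is continuous, strictly concave, smooth on $(0,1)$, and zero at both endpoints. Its maximum $C$ is the Chernoff information between Poisson processes with intensities $f_0$ and $f_1$. We write $\ell=\log(f_0/f_1)$.

The geometry enters through the sets

$$S=\{v\ge0:|v|=1\},\qquad W_v=\{z\ge0:|(z-v)_+|\le1\},\quad v\in S.$$

Each $W_v$ is a convex lower subset of $[0,2]^d$, and their union is $\Omega=\{z\ge0:|z|\le2\}$, of volume $\omega_d$. By (2), $u-rW_v$ is what must be cut from a corner $u$ to leave the point $u-rv$ at distance $r$ from the remainder.

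For a measure $\nu$ on $S$ of total mass $q\le1$, define

$$m_\nu(z)=\nu\{v:z\in W_v\},\qquad J(\nu)=\int_\Omega\min\{\varphi(q),\varphi(m_\nu(z))\}\,dz,\qquad\Lambda=\max_\nu J(\nu).\tag{3}$$

The functional $J$ is concave, and $0<\Lambda\le C\omega_d$. The maximum is attained because $J$ is weakly continuous. Indeed, if $\nu_i\to\nu$ weakly, then $\limsup m_{\nu_i}\le m_\nu$ pointwise and $\int m_{\nu_i}=\int\operatorname{mes}(W_v)\,\nu_i(dv)\to\int m_\nu$, so $m_{\nu_i}\to m_\nu$ in $L_1$.

**THEOREM 1.** *In model* (1), *for every loss function* $w$,

$$\lim_{n\to\infty}\inf_{\hat G_n}\sup_{G\in\mathscr G}R(G,\hat G_n)=w(\gamma),\qquad\gamma=(\theta/\Lambda)^{1/d}.$$

REMARK. The noise-free constant is $\gamma_0=(\theta/\omega_d)^{1/d}$. Comparing two versions of each corner in model (1) gives the lower bound

$$\gamma_1=\big(\theta/(C\omega_d)\big)^{1/d}.$$

Theorem 2 shows that $\gamma>\gamma_1$.

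## 3. The lower bound

Fix $0<\varepsilon<(1-\Delta)/3$ and an $\varepsilon$-net $v_1,\dots,v_N$ of $S$. Put $W=\bigcup_jW_{v_j}$. Our alternatives cut from a corner one of the sets $W_{v_j}$ together with a common core $A$.

**LEMMA 1.** *There are a lower set $A\subseteq W$ and a simple function $s:W\to(0,1)$ such that the sets $R_0=\varnothing$ and $R_j=A\cup W_{v_j}$, $j\ge1$, satisfy*

$$\int_W\big[\varphi(s)+(1_{R_j}-s)\varphi'(s)\big]\,dz\le\Lambda+\varepsilon,\qquad j=0,\dots,N.\tag{4}$$

PROOF. For nonempty $I\subseteq\{1,\dots,N\}$, let $\Omega_I$ be the set of points that lie in $W_{v_j}$ exactly for $j\in I$. For a positive probability vector $\mu=(\mu_0,\dots,\mu_N)$ put $q=1-\mu_0$ and $\mu_I=\sum_{j\in I}\mu_j$. The concave function

$$\sum_I\operatorname{mes}(\Omega_I)\min\{\varphi(q),\varphi(\mu_I)\}+\frac{\varepsilon}{N+1}\sum_{j=0}^N\log\mu_j$$

attains its maximum at an interior point $\mu$ of the simplex. The superdifferential of a minimum is the convex hull of the active gradients. Hence there are $\alpha_I\in[0,1]$ such that $\mu$ is a stationary point, on the simplex, of

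$$\sum_I\operatorname{mes}(\Omega_I)\big[\alpha_I\varphi(q)+(1-\alpha_I)\varphi(\mu_I)\big]+\frac{\varepsilon}{N+1}\sum_{j=0}^N\log\mu_j.\tag{5}$$

Here $\alpha_I=1$ if $\varphi(q)<\varphi(\mu_I)$, and $\alpha_I=0$ if $\varphi(q)>\varphi(\mu_I)$. For $I=\{1,\dots,N\}$ we have $\mu_I\equiv q$, and we take $\alpha_I=1$.

We claim that $\alpha_I>0$ and $I\subsetneq I'$ imply $\alpha_{I'}=1$. We may assume $I'\ne\{1,\dots,N\}$. Then $\mu_I<\mu_{I'}<q$ and $\varphi(\mu_I)\ge\varphi(q)$, so strict concavity gives $\varphi(\mu_{I'})>\varphi(q)$, as required.

Let $A=\bigcup_I(\Omega_I\cap\{z_1\le t_I\})$, where $t_I$ is chosen so that the $I$th piece has volume $\alpha_I\operatorname{mes}(\Omega_I)$. Take $t_I=-1$ if $\alpha_I=0$, and $t_I=2$ if $\alpha_I=1$. Decreasing $z$ can only enlarge its index set $I$, so the claim shows that $A$ is a lower set.

Put $s=\sum_j\mu_j1_{R_j}$. The first sum in (5) equals $\int_W\varphi(s)\,dz$ identically in $\mu$. At the maximizer its value is $J(\sum_{j\ge1}\mu_j\delta_{v_j})\le\Lambda$. Differentiating (5) towards the $j$th vertex of the simplex gives

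$$\int_W(1_{R_j}-s)\varphi'(s)\,dz+\frac{\varepsilon}{(N+1)\mu_j}-\varepsilon=0,$$

and (4) follows. □

As in Korostelev, Simar and Tsybakov (1995), we place the alternatives on a staircase. Define $n'=n/(1-3\varepsilon)$, and define $r$ by

$$n'r^d(\Lambda+2\varepsilon)=(1-\varepsilon)\theta\log n.\tag{6}$$

With step $a=3r$, the *corners* are the points $u=\mathbf 1-ai$, where $i$ is a vector of nonnegative integers with sum $\lfloor\varepsilon/a\rfloor$. Their number is $M=n^{\theta-o(1)}$. Let $G^0=\bigcup_u[0,u]$. For distinct corners $u,u'$, some coordinate satisfies $u'_j\le u_j-a$. Therefore the cubes $[u-2r\mathbf 1,u]$ are disjoint, and

$$G^0\cap\{x\ge u-2r\mathbf 1\}=[u-2r\mathbf 1,u].\tag{7}$$

For $\xi\in\{0,\dots,N\}^M$, let $G_\xi$ be the closure of $G^0\setminus\bigcup_u(u-rR_{\xi_u})$. By (7) it is a lower set. For large $n$ it contains $K\setminus[1-2\varepsilon,1]^d$, so $G_\xi\in\mathscr G$ and $c_{G_\xi}\ge1-2\varepsilon$.

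**LEMMA 2.** *For each nonempty closed set $F$ and each corner $u$ there is an index $j$ such that $d_H(F,G_\xi)\ge(1-\varepsilon)r$ whenever $\xi_u=j$.*

PROOF. If $\rho(u,F)>r$, take $j=0$. Otherwise $F$ contains a point $x\ge u-rv$ with $v\in S$. Choose $j$ with $|v-v_j|\le\varepsilon$. If $\xi_u=j$, then by (7) every $y=u-rz\in G_\xi$ has $|(z-v_j)_+|\ge1$. Hence $|x-y|\ge r|(z-v)_+|\ge(1-\varepsilon)r$. □

PROOF OF THE LOWER BOUND. A Poisson process with intensity $n'f_{G_\xi}$ has at least $n$ points with probability tending to one, uniformly in $\xi$. A random selection of $n$ of them is a sample from (1). It therefore suffices to treat randomized estimators based on this process.

Let $P_j$ be the law of the process over $u-rW$ when $\xi_u=j$. Let $P_*$ be the Poisson law with intensity $n'f_1^{1-s(z)}f_0^{s(z)}$ at $u-rz$. With $e=1_{R_j}$, the mean of $\log(dP_*/dP_j)$ under $P_*$ is

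$$n'r^d\int_W\big[(s-e)H'(s)-H(s)+H(e)\big]dz=n'r^d\int_W\big[\varphi(s)+(e-s)\varphi'(s)\big]dz.$$

Its variance is $n'r^d\int_W(s-e)^2H''(s)\,dz=O(\log n)$. By (4), (6) and Chebyshev's inequality, with $P_*$-probability tending to one all $N+1$ of these logarithms are at most $(1-\varepsilon)\theta\log n$. Consequently

$$p_n:=\frac1{N+1}\int\min_jdP_j\ge\frac{1-o(1)}{N+1}\,n^{-(1-\varepsilon)\theta}.$$

Give $\xi$ the uniform prior. The posterior is a product of distributions $\pi_u$. These are independent random elements, and $E\min_j\pi_u(j)=p_n$. By Lemma 2, every estimator satisfies

$$P\{d_H(\hat G_n,G_\xi)<(1-\varepsilon)r\}\le E\prod_u\big(1-\min_j\pi_u(j)\big)=(1-p_n)^M\to0.$$

The ratio $(1-\varepsilon)r/\psi_n$ does not depend on $n$ and tends to $\gamma$ as $\varepsilon\to0$. This proves the lower bound. □

## 4. An efficient estimator

Put $k=\lceil\log\log n\rceil$ and estimate $c_G$ by

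$$\hat c=n\operatorname{mes}(K_\Delta)\big/\max\big(1,\#\{i:X_i\in K_\Delta\}\big).$$

Call an event *negligible* if its probability decreases faster than every power of $n$, uniformly over $\mathscr G$. By Hoeffding's inequality, the complement of $\mathcal E=\{|\hat c/c_G-1|\le n^{-1/3}\}$ is negligible.

For $B\subseteq K$ of positive volume, let $Z(B)=(n\operatorname{mes}B)^{-1}\sum_{X_i\in B}\ell(Y_i)$. We measure the evidence against $B\subseteq G$ and against $B\cap G=\varnothing$, respectively, by

$$D_1(B)=\max_s\big[s\hat cZ(B)+1-H(s)\big],\qquad D_0(B)=\max_s\big[(s-1)\hat cZ(B)+\kappa-H(s)\big],$$

where $s$ runs over $\{0,1/k,\dots,1\}$. Both are nonnegative. The two brackets differ by $\hat cZ+1-\kappa$, so they have a common maximizer. Their average with weights $1-s$ and $s$ is $\varphi(s)$. Hence

$$\min(D_0,D_1)\le C,\qquad(1-s)D_1+sD_0\ge\varphi(s)-\delta_n\quad(0\le s\le1),\tag{8}$$

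where $\delta_n\to0$ is the uniform error of linear interpolation of $\varphi$ with step $1/k$. In particular $\max(D_0,D_1)\ge C-\delta_n$.

**LEMMA 3.** *Let $B_1,\dots,B_p$ be nonoverlapping sets, each either contained in $G$ (put $i_l=1$) or disjoint from $G$ (put $i_l=0$). Then for $t>0$,*

$$P_G\Big\{\mathcal E,\ \sum_l\operatorname{mes}(B_l)\big(D_{i_l}(B_l)-n^{-1/3}\big)\ge t\Big\}\le(k+1)^p\exp\Big(-\frac{nt}{1+n^{-1/3}}\Big).$$

PROOF. Define $D_i^\circ\ge0$ with $c_G$ in place of $\hat c$. Since $0<H\le1$, on $\mathcal E$ we have $D_i\le(1+n^{-1/3})D_i^\circ+n^{-1/3}$.

Fix $s_1,\dots,s_p$. Let $g(x,y)=\exp\{(s_l-1+i_l)\ell(y)\}$ for $x\in B_l$, and $g=1$ elsewhere. Then

$$E\prod_{i=1}^ng(X_i,Y_i)\le e^{n(Eg-1)}=\exp\Big\{\frac n{c_G}\sum_l\operatorname{mes}(B_l)\Big(H(s_l)-\int f_{i_l}\,d\lambda\Big)\Big\}.$$

Markov's inequality and a union bound over $s_1,\dots,s_p$ show that $\sum_l\operatorname{mes}(B_l)D^\circ_{i_l}(B_l)\ge t'$ has probability at most $(k+1)^pe^{-nt'/c_G}$. Finally, $c_G\le1$. □

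We now define the estimator. Fix $\varepsilon>0$. Choose $h$ with $1/h$ an integer, and $r,\tau,b$, so that

$$r=kh\sim(1+3\varepsilon)^{1/d}\gamma\psi_n,\qquad\tau=(1+2\varepsilon)\theta\psi_n^d,\qquad b=\psi_n\log n.$$

Divide $K$ into closed cubic *cells* of side $h$. A *node* is a vertex of a cell with all coordinates at least $\Delta/2$. A node $x$ is a *candidate* if $D_1<D_0$ on the cube $[x-b\mathbf 1,x]$.

Let $U(x)=\{y:|(x-y)_+|\le r\}$. Summing over the cells $Q$ in the *window* $[x-2r\mathbf 1,x+2r\mathbf 1]$, put

$$T(x)=h^d\sum_{Q\subseteq U(x)}D_0(Q)+h^d\sum_{Q\not\subseteq U(x)}\min\{D_0(Q),D_1(Q)\}.$$

By (2), this statistic measures the evidence against $\rho(x,G)>r$. The second sum lets ambiguous cells contribute even where that hypothesis says nothing about them. The estimator is

$$G_n^*=K_\Delta\ \cup\bigcup_{x\text{ candidate}}[0,x-b\mathbf 1]\ \cup\bigcup_{\substack{x\text{ candidate}\\T(x)>\tau}}[0,x].$$

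The next lemma is deterministic.

**LEMMA 4.** *For large $n$, let $u$ be a node with $\min_ju_j\ge\Delta-h$, and suppose that*

$$T_1:=h^d\sum_{Q\subseteq[u-2r\mathbf 1,u]}D_1(Q)\le\tau.$$

*Then some node $x\le u$ with $|u-x|\le r+2\sqrt d\,h$ has $T(x)>\tau$.*

PROOF. For $v\in S$, let $x_v$ be the node with coordinates $u_j-h(\lceil kv_j\rceil+1)$. It lies within the stated distance of $u$, and its window contains $[u-2r\mathbf 1,u]$. If $z\in W_v$, any cell containing $u-rz$ is a subset of $U(x_v)$.

Let $\nu$ attain the maximum in (3), and let $q$ be its mass. Evaluating $D_0,D_1$ on the cell containing $u-rz$, we obtain

$$(1-q)T_1+\int T(x_v)\,\nu(dv)\ge r^d\int_\Omega\big[(1-q)D_1+m_\nu D_0+(q-m_\nu)\min(D_0,D_1)\big]dz.$$

At each $z$ the bracket equals $(1-s)D_1+sD_0$ with $s=q$ or $s=m_\nu(z)$. By (8), the right side is at least $r^d(\Lambda-\omega_d\delta_n)$, which exceeds $\tau$ for large $n$. The left side is a weighted average of $T_1$ and the $T(x_v)$, so some $T(x_v)$ exceeds $\tau$. □

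PROOF OF THE UPPER BOUND. Let $\mathcal E'$ be the event that $\mathcal E$ holds, every node in $G$ is a candidate, and every candidate $x$ has $x-b\mathbf 1\in G$. A violation at $x$ means that the cube $[x-b\mathbf 1,x]$ lies on one side of the boundary and the corresponding $D_i$ is at least $C-\delta_n$. Since $nb^d=(\log n)^{d+1}$, Lemma 3 shows that the complement of $\mathcal E'$ is negligible. On $\mathcal E'$ we have $d_H(G,G_n^*)\le2\sqrt d\,b$.

Call a cell *inner* if it is contained in $G$, *outer* if it is disjoint from $G$, and *mixed* otherwise. If $Q$ meets $G$, the cell $Q-h\mathbf 1$, when it exists, is inner. Thus a diagonal string of cells has at most one mixed member, and a window has at most $d(4k)^{d-1}$.

Let $T_G(x)$ be $h^d$ times the sum, over the window of $x$, of $D_1$ on inner cells, $D_0$ on outer cells and $\min(D_0,D_1)$ on mixed cells. By (8), mixed cells contribute $O(r^d/k)$. Since $(k+1)^{(4k)^d}=n^{o(1)}$, Lemma 3 gives, uniformly in $x$ and $G$,

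$$P_G\{\mathcal E,\ T_G(x)>\tau\}\le n^{-(1+2\varepsilon)\theta+o(1)}.$$

Let $\mathcal B$ consist of the nodes with $x-b\mathbf 1\in G$ and $x+b\mathbf 1\notin G$. Each diagonal line contains at most $2b/h+1$ of them, so $\#\mathcal B\le n^{\theta+o(1)}$. Hence, outside a subset of $\mathcal E'$ of probability at most $n^{-\varepsilon\theta}$, we have $T_G\le\tau$ throughout $\mathcal B$ on $\mathcal E'$. Assume that this inequality and $\mathcal E'$ hold.

A candidate $x$ with $\rho(x,G)>r$ belongs to $\mathcal B$. By (2), all cells in $U(x)$ are outer, so $T(x)\le T_G(x)\le\tau$. Using (2) again, we see that every point of $G_n^*$ is within $r$ of $G$.

Conversely, let $y\in G\setminus K_\Delta$. Round $y$ down to a node, and take a maximal node $u\in G$ above it. Then $y\le u+h\mathbf 1$, $u\in\mathcal B$ and $T_1\le T_G(u)\le\tau$. The node supplied by Lemma 4 lies in $G$, so it is a candidate and belongs to $G_n^*$. Thus $\rho(y,G_n^*)\le r+3\sqrt d\,h$.

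Combining these bounds,

$$\sup_{G\in\mathscr G}R(G,G_n^*)\le w\Big(\frac{r+3\sqrt d\,h}{\psi_n}\Big)+w(2\sqrt d\log n)\,n^{-\varepsilon\theta}+o(1)\to w\big((1+3\varepsilon)^{1/d}\gamma\big).$$

Letting $\varepsilon=\varepsilon_n$ tend to zero slowly enough gives an efficient estimator and completes the proof of Theorem 1. □

## 5. Behavior of the constant

Call nonempty closed lower sets $G_0,\dots,G_N\subseteq\mathbb R^d$ *incompatible* if no closed set is at Hausdorff distance less than 1 from all of them. The multivariate Chernoff information of the Poisson processes with intensities $f_{G_j}$ is

$$\sup_\mu\int\varphi\Big(\sum_j\mu_j1\{x\notin G_j\}\Big)dx,\tag{9}$$

the supremum being over probability vectors. Let $\Lambda_N$ be the infimum of (9) over incompatible families. Thus $(\theta/\Lambda_N)^{1/d}$ is the Chernoff bound associated with $N+1$ hypotheses at each corner.

**THEOREM 2.** *We have $\Lambda_1=C\omega_d$ and $\Lambda_N\downarrow\Lambda$, but $\Lambda_N>\Lambda$ for every $N$. In particular, $\gamma>\gamma_1$.*

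We need an elementary fact. For $e,v\in S$ and $0\le t\le2$,

$$|e-v|^2\le t\ \Longrightarrow\ (2-t)e\in W_v\ \Longrightarrow\ |e-v|^2\le2t.\tag{10}$$

The first implication follows from $|(2-t)e-v|^2=1+(2-t)(|e-v|^2-t)$, and it is an equivalence when $(2-t)e\ge v$. The second holds because $z\cdot e\le v\cdot e+1$ on $W_v$.

PROOF OF THEOREM 2. Remove the sets $-R_j$ of Lemma 1 from the negative orthant, take closures, and dilate by $1/(1-\varepsilon)$. The proof of Lemma 2 shows that this family is incompatible. By (4) and the tangent line inequality for $\varphi$, its information is at most $(1-\varepsilon)^{-d}(\Lambda+\varepsilon)$. Since $\Lambda_N$ is nonincreasing, $\lim\Lambda_N\le\Lambda$.

Now take any incompatible family and $0<t<1$. Put $F=\{x:\max_j\rho(x,G_j)\le t\}$. One of the sets, say $G_0$, must contain a point $u$ with $\rho(u,F)>t$. For each $v\in S$ we have $u-tv\notin F$, so by (2) some $G_j$, $j\ge1$, misses $u-tW_v$.

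Let $R_j$ be the closure of $\{0\}\cup\{z\in[0,2]^d:u-tz\notin G_j\}$. These are lower sets, and

$$\text{each }W_v\text{ is contained in one of }R_1,\dots,R_N.\tag{11}$$

Moreover, (9) is at least $t^d\mathcal I$, where $\mathcal I=\max_\mu\int\varphi(\sum_{j\ge1}\mu_j1_{R_j})\,dz$. Letting $t\to1$ gives $\Lambda_N\ge\inf\mathcal I$ over all tuples satisfying (11).

For $N=1$, (11) forces $R_1\supseteq\Omega$, so $\Lambda_1\ge C\omega_d$. The negative orthant and its subset $\{|x|\ge2\}$ give equality.

For general $N$, the infimum of $\mathcal I$ is attained. Indeed, nonempty closed lower subsets of $[0,2]^d$ form a compact space under $d_H$, convergence in this space implies convergence in measure, and (11) passes to the limit. It remains to show that (11) implies $\mathcal I>\Lambda$.

The closed sets $S_j=\{v:W_v\subseteq R_j\}$ cover $S$. The uncountable ones already cover $S$, since their union is closed and has countable complement. Partition $S$ into Borel sets $S_j'\subseteq S_j$, using only uncountable $S_j$. Let $\nu$ attain $\Lambda$; its mass $q$ lies in $(0,1)$. Put $\mu_j=\nu(S_j')$ and $s=\sum_{j\ge1}\mu_j1_{R_j}$. Then $m_\nu\le s\le q$, and concavity gives

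$$\varphi(s)\ge\min\{\varphi(q),\varphi(m_\nu)\}.\tag{12}$$

Choose $j$ with $\mu_j>0$ and $e\in S_j$ with $\nu\{e\}=0$. By (10), $m_\nu(z)\to0$ as $z\to2e$. On $W_e$, however, $\varphi(s)\ge\min\{\varphi(\mu_j),\varphi(q)\}>0$. Since $W_e$ is a convex body containing $2e$, inequality (12) is strict on a set of positive measure. □

The next result gives the cost of a small amount of contamination, and the size of the gap between $\gamma$ and $\gamma_1$ in high dimension.

**THEOREM 3.** (i) *In the outlier model with $d$ fixed and $\kappa\to0$,*

$$\gamma=\gamma_0\Big[1+(\beta_d+o(1))\big(\log(1/\kappa)\big)^{-2/(d+1)}\Big],$$

$$\beta_d=\frac{d+1}{2d}\Big[\frac d{d-1}\Gamma\Big(\frac{d+1}{d-1}\Big)\Big]^{\frac{d-1}{d+1}}\Big[\frac{d\,\omega_d}{2^d\omega_{d-1}}\Big]^{\frac2{d+1}}.$$

(ii) *Fix $f_0,f_1$ with $\int f_1\log(f_1/f_0)\,d\lambda<\infty$. Let $x_0\in(0,1)$ solve $2x^3=\pi(1-x)^2$. Then, as $d\to\infty$,*

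$$\gamma/\gamma_1\to\chi=\sqrt{2\pi e}\,(1-x_0)e^{-x_0/2}\approx1.17.$$

In the plane, $\beta_2=\frac34(\pi/2)^{2/3}$. The exponent $2/3$ arises from a cap integral like those of Rényi and Sulanke (1964). The relative correction in $\gamma_1$ is of the smaller order $\log\log(1/\kappa)/\log(1/\kappa)$. Part (ii) says that two hypotheses overstate the available information by the factor $C\omega_d/\Lambda=(\chi+o(1))^d$.

PROOF. (i) Put $L=\log(1/\kappa)$, so that $1-\varphi(s)=(1-\kappa)s+e^{-Ls}$. Let $\Sigma=2^{-d}d\omega_d$ be the area of $S$. Let $\operatorname{cap}(t)$ be the area of a spherical cap of chordal radius $\sqrt t$; thus $\operatorname{cap}(t)\sim\omega_{d-1}t^{(d-1)/2}$ as $t\to0$. Set

$$p=\frac2{d-1},\qquad B=\frac d2\,\Gamma(1+p)\Big(\frac\Sigma{\omega_{d-1}}\Big)^p.$$

Take $\nu$ uniform with mass $q$. By (10), $m_\nu((2-t)e)\ge q\operatorname{cap}(t)/\Sigma$ for $e$ interior to $S$ and small $t$. For all $e$ and $t$ this holds with an extra factor $2^{-d}$, because taking absolute values of coordinates does not increase the distance to $e$. Using $m_\nu\le q$, polar coordinates and dominated convergence, we get, as $Lq\to\infty$,

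$$\omega_d-\Lambda\le\omega_dq+\int_\Omega e^{-Lm_\nu}dz\le\omega_d\big[q+(B+o(1))(Lq)^{-p}\big].\tag{13}$$

For the reverse inequality let $\nu$ be optimal, with mass $q$. Let $S_\delta=\{e\in S:\min_je_j\ge\delta\}$ have area $\Sigma_\delta$. By (10) there is $t_0\in(0,\delta)$ such that, for $e\in S_\delta$ and $t\le t_0$, the inclusion $(2-t)e\in W_v$ forces $(2-t)e\ge v$, and hence $|e-v|^2\le t$. The average of $m_\nu((2-t)e)$ over $S_\delta$ is therefore at most $q\operatorname{cap}(t)/\Sigma_\delta$.

Bound the integrand of $\omega_d-J(\nu)$ below by $(1-\kappa)q$ for $|z|\le2-t_0$, and by $e^{-Lm_\nu}$ elsewhere. Jensen's inequality gives

$$\omega_d-\Lambda\ge(1-\kappa)\Big(1-\frac{t_0}2\Big)^d\omega_dq+(2-t_0)^{d-1}\Sigma_\delta\int_0^{t_0}e^{-Lq\operatorname{cap}(t)/\Sigma_\delta}\,dt.$$

The left side tends to zero by (13), so $Lq\to\infty$. Evaluating the integral asymptotically and then letting $\delta\to0$, we find

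$$1-\frac\Lambda{\omega_d}\sim\min_{q>0}\big[q+B(Lq)^{-p}\big]=\frac{d+1}2(pB)^{\frac{d-1}{d+1}}L^{-\frac2{d+1}}.$$

Since $\gamma/\gamma_0=(\omega_d/\Lambda)^{1/d}$, this proves (i).

(ii) Let $V_d=\max_v\operatorname{mes}(W_v)$. A point mass in (3), and the bound $\varphi(s)\le\varphi'(0+)s$, give

$$CV_d\le\Lambda\le\varphi'(0+)V_d,\tag{14}$$

and $\varphi'(0+)$ is finite by assumption. Splitting $W_v$ according to which coordinates of $z$ exceed those of $v$ gives $\operatorname{mes}(W_v)=\sum_j2^{-j}\omega_j\,e_{d-j}(v)$, where $e_i$ is the $i$th elementary symmetric polynomial and $\omega_0=1$. By Maclaurin's inequality each term is largest at $v=\mathbf 1/\sqrt d$. Hence

$$V_d=\sum_{j=0}^d\binom dj2^{-j}\omega_j\,d^{-(d-j)/2}.$$

Stirling's formula yields $\sqrt d\,\omega_d^{1/d}\to\sqrt{2\pi e}$ and

$$\sqrt d\,V_d^{1/d}\to\max_{0<x<1}x^{-x}(1-x)^{x-1}\Big(\frac{\pi e}{2x}\Big)^{x/2}=\frac{e^{x_0/2}}{1-x_0}.$$

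Together with (14), this proves (ii). □

## 6. Relative efficiency of the likelihood estimator

Use the cells of Section 4, for any fixed $\varepsilon$. Let $F_n$ maximize

$$\mathcal L(F)=-\sum_{X_i\in F}\ell(Y_i)-\frac{n(1-\kappa)}{\hat c}\operatorname{mes}(F)$$

over the members of $\mathscr G$ that are unions of cells. In the image model, $\mathcal L$ is the log-likelihood up to an additive constant. For $\kappa<1$, its term $-n\log c_F$ has been linearized at $\hat c$. The set function $\mathcal L$ is additive, and $\mathcal L(B)$ has the sign of $D_0(B)-D_1(B)$.

**THEOREM 4.** *In model* (1), *for every loss function,* $\ \lim_{n\to\infty}\sup_{G\in\mathscr G}R(G,F_n)=w(2\gamma_1)$.

PROOF. For the upper bound we use a Peierls counting argument. Fix $t>0$ and suppose that $d_H(F_n,G)>t\psi_n$. One of the two sets has a point $u\notin K_\Delta$ farther than $t\psi_n$ from the other. The cells contained in $\{x\le u:|x-u|\le t\psi_n\}$ are connected through faces and have total volume $(1-o(1))\omega_d(t\psi_n/2)^d$. Either all are inner cells omitted from $F_n$, or all are outer cells included in it.

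Let $B$ be their connected component among the cells misclassified in the same way. Reclassifying $B$ leaves a member of $\mathscr G$, so it cannot increase $\mathcal L$. By (8), $D_1(B)\ge C-\delta_n$ in the first case and $D_0(B)\ge C-\delta_n$ in the second. For a fixed $B$ with $m$ cells, Lemma 3 bounds the probability of this, on $\mathcal E$, by $(k+1)e^{-(C-o(1))nh^dm}$.

The component contains a maximal inner cell or a minimal outer cell, and there are at most $2dh^{1-d}$ of these. At most $(2d)^{2m}$ connected sets of $m$ cells contain a given cell. Since $nh^d\to\infty$, summation over $m$ gives

$$P_G\{\mathcal E,\ d_H(F_n,G)>t\psi_n\}\le n^{\theta-C\omega_d(t/2)^d+o(1)}\tag{15}$$

uniformly over $\mathscr G$. Apply (15) with $t$ slightly above $2\gamma_1$, and again with $t$ large enough to offset the polynomial growth of $w$. The upper bound follows.

For the lower bound fix $t<2\gamma_1$ and a small $\eta>0$. Let $G$ be the staircase $G^0$ of Section 3, with $\eta$ in place of $\varepsilon$ and with a step $a\sim(t+1)\psi_n$ that is a multiple of $h$. For a corner $u$, let $\mathcal Q_u$ consist of the cells whose greatest vertex $y$ satisfies

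$$|(u-y)_+|\le t\psi_n,\qquad\sum_j(y_j-u_j)\le3\sqrt d\,\gamma_1\psi_n.$$

By (15), with probability tending to one every cell of $F_n$ satisfies the second condition. Suppose in addition that $\mathcal L<0$ on every cell of $\mathcal Q_u$. Then no cell of $F_n$ satisfies the first condition, since deleting all such cells would leave a member of $\mathscr G$ and increase $\mathcal L$. Thus $\rho(u,F_n)>t\psi_n$. It remains to find such a corner.

Each $\mathcal Q_u$ consists of $O(k^d)$ cells within $O(\psi_n)$ of $u$. Those inside $G$ have total volume $(1+o(1))\omega_d(t\psi_n/2)^d$, and the others meet $G$ in null sets. Select $n^{\theta-o(1)}$ corners with disjoint families $\mathcal Q_u$. The union of these families has probability $O(\psi_n)$. The total variation distance between the binomial $(n,p)$ and Poisson $(np)$ laws is at most $p$ [Barbour and Hall (1984)]. We may therefore replace the observations in this union by a Poisson process, which makes the cells independent.

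For an inner cell, $c_GZ(Q)$ has Cramér rate function $\sup_s[s\sigma+1-H(s)]$ at speed $nh^d/c_G$. At $\sigma=\kappa-1$ this equals $C$, with maximizer in $(0,1)$. Hence, for some $0<\delta<C$ and large $n$,

$$P\{c_GZ(Q)>\kappa-1+\delta\}\ge\exp\{-(C+\eta)nh^d/c_G\}.$$

For the other cells, the same event has probability tending to one by Chernoff's bound. On $\mathcal E$ it implies $\mathcal L(Q)<0$. It holds throughout $\mathcal Q_u$ with probability at least

$$n^{-(C+\eta)\omega_d(t/2)^d/c_G-o(1)}.$$

Since $c_G\ge1-\eta$ and $t<2\gamma_1$, the exponent exceeds $-\theta$ for small $\eta$. By independence, some selected corner has the required property with probability tending to one. □

The relative efficiency of $F_n$ is thus $\gamma/(2\gamma_1)$. By Theorem 2 it is strictly above the noise-free value $1/2$. In the plane, (14) and $V_2=\pi/4+\sqrt2+1/2$ show that it is below $0.54$ for every noise law. Under the assumption of Theorem 3(ii), it tends to $\chi/2\approx0.585$ as $d\to\infty$.

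## 7. Extensions

*Other norms.* Sections 3 and 4 use only that the norm is nondecreasing in the absolute values of the coordinates and that coordinate vectors have norm one, with $\sqrt d$ replaced by the norm of $\mathbf 1$. Theorem 1 therefore holds for every such norm, when $d_H$, $S$, $W_v$ and $\Omega$ are defined through it. For the maximum norm, all $W_v$ lie in $W_{\mathbf 1}=[0,2]^d$, so $\Lambda=2^dC$ and two hypotheses suffice. The gap in Theorem 2 thus depends on the shape of the ball as well as on the presence of noise.

*Unknown noise.* Our estimator uses $f_0$, $f_1$ and $\Delta$. We have not studied whether $\gamma$ can be attained when the noise law is unknown.
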